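# A Dichotomy for Nested Aggregation on Algebraic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference queries on circuits often alternate aggregation in one semiring with an elementwise mapping into another. The general algorithms for such queries need a determinism constraint or a mapping that commutes with addition, and hardness is known for individual mappings. We determine which nested queries are tractable from smoothness and decomposability alone. Call $\tau$ *stably additive* if the equation $\tau(a+b)=\tau(a)+\tau(b)$ becomes true once enough copies of any two of its three terms are added to both sides. We prove that a nested query of any fixed depth, over finitely many labels, takes randomized polynomial time if its mappings, in a canonical reduced form, are all stably additive. Otherwise it is NP-hard under randomized reductions. The inner semirings are arbitrary when the outermost one is cancellative or idempotent, and all queries over finite semirings are also covered. Depth one gives a dichotomy for second-level algebraic model counting.

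## 1 Introduction

Smooth and decomposable circuits support linear-time aggregation over every commutative semiring. Many tasks, however, involve several semirings. Marginal MAP (MMAP) maximizes a sum, and probabilistic answer set programming (PASP) sums a ratio of counts. Kiesel et al. [11] gathered such tasks under the name *second-level algebraic model counting* (2AMC). Wang et al. [19] then made the passage between semirings an operator in its own right, the *elementwise mapping*. Their atlas applies a mapping by pushing it down to the inputs of the circuit. Without determinism, this requires the mapping to be additive.

A query does not need a circuit for the mapped function, though. It needs only the aggregate. We therefore ask: **which mappings between semirings can be aggregated without any determinism?**

Additivity is not the answer. Let $p$ be a circuit with rational parameters, and consider $\max_{\mathbf x}|p(\mathbf x)|$. For the usual absolute value this is NP-hard. For the 2-adic absolute value it is tractable, as we will see. The two mappings connect the same semirings, both are multiplicative, and neither is additive, so the conditions of [19] cannot tell them apart.

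We identify the property that does, *stable additivity*, and show that it is preserved by sums and compositions (Section 3.1). Our main theorem is that it decides the complexity of nested queries of every depth, one mapping at a time (Section 3.2). The tractable queries are solved by one algorithm, which compresses the circuit into a polynomial-size table without looking at the mappings (Section 3.3). The others are hard because of one gadget, which extends the hardness of 2AMC on $\mathbf X$-first circuits [19, Theorem 7] from one mapping to every mapping that is not stably additive (Section 3.4). Section 4 applies the criterion to concrete queries.

## 2 Preliminaries

**Notation.** Variables are binary, and bold letters denote sets of variables or their assignments. All semirings and monoids are commutative. We write $+$ and juxtaposition for the operations of any semiring, and $Na$ for a sum of $N\in\mathbb N$ copies of $a$. All mappings send $0$ to $0$.

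**Semirings.** In an additive monoid, write
$$u\equiv_c v\quad\text{if}\quad u+Nc=v+Nc\ \text{ for some }N\in\mathbb N .$$

**Definition 1 (Separativity, Index).** A monoid is *separative* [8] if $u\equiv_u v$ and $u\equiv_v v$ together imply $u=v$. It has *index at most $r$* if
$$u\equiv_{c_1}v,\ \dots,\ u\equiv_{c_r}v\quad\text{imply}\quad u+\textstyle\sum_t c_t=v+\sum_t c_t .$$
For a semiring, these terms refer to its addition.

Cancellative monoids, idempotent monoids and their products are separative. This includes the probability, expected utility, Boolean, $(\max,\cdot)$ and tropical semirings. Separative monoids and finite monoids have finite index (Lemma 2).

**Algebraic Circuits.** We use the circuits of [19], with binary products, and write $|C|$ for the number of edges. All circuits are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). Input nodes have at most one variable. Only input nodes may have empty scope, which rules out repeated squaring of constants.

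**Definition 2 (Nested Query).** A nested query $Q$ of depth $k$ consists of semirings $S_0,\dots,S_k$, mappings $\tau_i:S_i\to S_{i-1}$, and sets $W_i\subseteq S_i$ of permitted labels. Each $W_i$ contains $1$ and is closed under products, and $W_k=S_k$.

An instance is a circuit $C$ over $S_k$ on disjoint blocks $\mathbf X_1,\dots,\mathbf X_k,\mathbf Y$, together with a label in $W_{i-1}$ for each literal of $\mathbf X_i$. Its value is
$$\sum_{\mathbf x_1}\omega(\mathbf x_1)\,\tau_1\Big(\cdots\sum_{\mathbf x_k}\omega(\mathbf x_k)\,\tau_k\Big(\sum_{\mathbf y}C(\mathbf x_1,\dots,\mathbf x_k,\mathbf y)\Big)\cdots\Big),\tag{1}$$
where $\omega(\mathbf x_i)$ is the product of the labels of the literals in $\mathbf x_i$.

2AMC on a smooth d-DNNF is a query of depth one: read the d-DNNF over the inner semiring and weight its $\mathbf Y$-literals by their labels.

**Computational model.** As is usual for dichotomy theorems, we fix the query and a finite set $\Lambda$ containing all labels and input node values. The resulting problem is $Q[\Lambda]$.

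A *table* is an explicit tree of depth $k$. Its edges carry products of labels. Its leaves carry polynomials in the labels from $S_k$, with natural coefficients in binary and exponents in unary. It is evaluated as in (1), by summing over children. We call $Q$ *effective* if, for each $\Lambda$, tables can be evaluated and answers can be tested for equality in polynomial time. This only asks that the arithmetic itself be feasible, and we assume it throughout.

## 3 Nested Aggregation: A Dichotomy

Full proofs for this section are in Appendix A.

### 3.1 Stably Additive Mappings

**Definition 3 (Stable Additivity).** A mapping $\tau$ between monoids is *stably additive* if, for all $a,b$,
$$\tau(a+b)\equiv_c\tau(a)+\tau(b)$$
holds both for **(Sum)** $c=\tau(a)+\tau(b)$ and for **(Difference)** $c=\tau(a+b)+\tau(b)$.

Multiplication plays no part in this definition. Two special cases follow directly from it.

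- Into a cancellative monoid, stably additive means additive.
- Into an idempotent monoid, it means $\tau(a+b)+\tau(b)=\tau(a)+\tau(b)$ for all $a,b$. When addition is $\max$, this says that the two largest of $\tau(a),\tau(b),\tau(a+b)$ are equal, as for an ultrametric.

**Proposition 1 (Composability).** *Additive mappings are stably additive. So are pointwise sums and compositions of stably additive mappings.*

### 3.2 Reduced Mappings and the Main Theorem

An inner mapping may draw distinctions that the outer mappings erase, or behave badly on values that never occur. We remove both effects.

The *reachable values* are $A_k=S_k$ and
$$A_{i-1}=\{\text{finite sums of terms }\lambda\tau_i(a)\ :\ \lambda\in W_{i-1},\ a\in A_i\}.$$
A *context* of level $j$ is a map $\Phi:A_j\to S_0$ of the form
$$\Phi(a)=\tau_1\big(\lambda_1\tau_2(\cdots\tau_j(\lambda_ja+c_j)\cdots)+c_1\big),\qquad\lambda_i\in W_i,\ c_i\in A_i .$$
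The only context of level $0$ is the identity. Write $a\sim a'$ if all contexts agree on $a$ and $a'$.

Precomposing a context of level $j$ with addition of an element of $A_j$, with multiplication by an element of $W_j$, or with $\tau_{j+1}$ gives another context. These operations therefore respect $\sim$. We obtain monoids $B_j=A_j/{\sim}$ and *reduced mappings* $\bar\tau_j:B_j\to B_{j-1}$. If $\tau_j$ is stably additive then so is $\bar\tau_j$, and at depth one the converse holds.

**Theorem 1 (Dichotomy).** *Let $Q$ be a nested query such that either*

*(a) $S_0$ is separative, or*

*(b) $S_0$ has finite index and $S_1,\dots,S_{k-1}$ are finite.*

*If all reduced mappings are stably additive, then $Q[\Lambda]$ is computable in bounded-error randomized polynomial time for every finite $\Lambda$. Otherwise $Q[\Lambda]$ is NP-hard under randomized reductions for some finite $\Lambda$.*

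Thus the criterion is necessary and sufficient unless $\mathrm{NP}=\mathrm{RP}$. Case (a) makes no algebraic assumption on the inner semirings. When all semirings are finite, the criterion can be decided by enumeration. The theorem fails if both (a) and (b) are dropped (Appendix B.4).

### 3.3 Tractability by Compression

**Theorem 2 (Compression).** *Fix $k$, $r$ and $\Lambda$. There is a randomized polynomial-time algorithm that turns an instance into a table, with the following guarantee. With probability at least $2/3$, the two have the same value under every choice of mappings for which $\bar\tau_1,\dots,\bar\tau_k$ are stably additive and $B_0,\dots,B_{k-1}$ have index at most $r$.*

*Proof sketch.* Consider depth one with no outer labels, and let $p(\mathbf x)=\sum_{\mathbf y}C(\mathbf x,\mathbf y)$. We find a polynomial-size set $K$ of assignments such that
$$\sum_{\mathbf x}\tau(p(\mathbf x))=\sum_{\mathbf x\in K}\tau(p(\mathbf x))+\tau\Big(\sum_{\mathbf x\notin K}p(\mathbf x)\Big).$$
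In other words, once a few assignments are evaluated separately, the mapping may be exchanged with the remaining aggregation. To find $K$, we lift the values $p(\mathbf x)$ to integer vectors and remove a generating set of their lattice $r$ times. At greater depth these vectors have exponential dimension, but the symmetries of (1) reduce the task to polynomially many small lattices. ∎

### 3.4 Hardness

The hard instances add together two ordered binary decision diagrams (OBDDs) with different variable orders. At depth one this needs no assumption on either semiring.

**Theorem 3 (Hardness of 2AMC).** *If $\tau$ is not stably additive, then 2AMC with mapping $\tau$ is NP-hard under randomized reductions. This holds for smooth, decomposable, deterministic and $\mathbf X$-first circuits with a single inner variable and all outer labels equal to $1$.*

Here $\mathbf X$-first [11, 19] means that whenever a child of a product mentions both outer and inner variables, the other child mentions only outer ones.

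## 4 Case Studies

Table 1 collects sample applications, which are verified in Appendix B. Several rows are known or could be handled by ad hoc arguments. The point is that one test settles all of them. None of the tractable rows satisfies the mapping conditions of [19, Theorem 4].

**Table 1.** Queries on smooth and decomposable circuits $p,p'$. The prime $q$, the dimension $d$ and the bound $t\ge2$ are fixed.

| Query | Outermost semiring | Complexity |
|---|---|---|
| $\sum_{\mathbf x}\tau(p(\mathbf x))$ for any nonlinear $\tau:\mathbb Q_{\ge0}^d\to\mathbb Q$ (e.g. PASP) | $(+,\cdot)$ | hard |
| $\max_{\mathbf x}p(\mathbf x)$ (MMAP) | $(\max,\cdot)$ | hard |
| $\max_{\mathbf x}\lvert p(\mathbf x)\rvert_q$ ($q$-adic MMAP) | $(\max,\cdot)$ | tractable |
| $\gcd_{\mathbf x}p(\mathbf x)$ for $p$ over $\mathbb N$ | $(\gcd,\cdot)$ | tractable |
| Fewest ones in an $\mathbf x$ with $p(\mathbf x)\ne p'(\mathbf x)$ | $(\min,+)$ | tractable |
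| $\min(t,\#\{\mathbf x_1:\exists\mathbf x_2\ \,p\ne p'\})$ | $\mathbb N$ truncated at $t$ | tractable |
| Is the variable $H$ independent of $\mathbf X$? | subspaces of $\mathbb Q^2$ | tractable |
| Is $H$ dependent on $\mathbf X_2$ given $\mathbf X_1$? | Boolean | hard |

### 4.1 Marginal MAP

The 2-adic example from the introduction is essentially the only one of its kind. Let $v_q$ denote the $q$-adic valuation.

**Proposition 2 (Multiplicative Mappings).** *A multiplicative mapping $\tau$ from $(\mathbb Q_{\ge0},+,\cdot)$ to the $(\max,\cdot)$ semiring with $\tau(1)=1$ is stably additive if and only if there are a prime $q$ and $0<\rho\le1$ with $\tau(a)=\rho^{v_q(a)}$ for all $a>0$.*

The case $\rho=1$ is the support mapping of [19].

### 4.2 Queries with Products

Definition 2 has no product operator. Since the inner semirings are arbitrary, it nevertheless covers products such as the normalization $p(\mathbf x_1,\mathbf x_2)/\sum_{\mathbf x_2'}p(\mathbf x_1,\mathbf x_2')$.

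**Proposition 3 (Products).** *Consider an expression built from inputs on $\mathbf X_1,\dots,\mathbf X_k$ by products, elementwise mappings and aggregations. Suppose that each aggregation removes the last block in the scope of its argument, and that the final operator is the only aggregation of $\mathbf X_1$. Then the expression equals a nested query with the same outermost semiring.*

## 5 Related Work

Kimmig et al. [12] gave conditions for sound circuit evaluation in one semiring. Kiesel et al. [11] introduced 2AMC, and Wang et al. [19] corrected and extended its tractability conditions. Those conditions are sufficient only, and their hardness results concern particular mappings. Over the reals, Vergari et al. [18] list the continuous functions that distribute over sums or products, and prove hardness for powers, logarithms and exponentials. Hardness of maximization without determinism is shown in [3]. Eiter and Kiesel [5] study sums of products over a single semiring, and Ré and Suciu [16] classify queries with standard aggregates on probabilistic databases. We know of no earlier classification that ranges over all mappings between semirings.

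Several of our tools are borrowed.

- Encoding satisfiability by two differently ordered diagrams goes back to Fortune, Hopcroft and Schmidt [6].
- Randomized equivalence tests for read-once diagrams [2] and d-DNNFs [4] solve special cases of our tractable queries.
- Our lattice search follows the use of isolation [14] in identity testing [13], and is related to the isolation of bases [1, 7].
- Removing spanning sets repeatedly is familiar from sparse connectivity certificates [15].
- The relation $\sim$ is a syntactic congruence in the style of Myhill and Nerode [9].

## 6 Conclusion

Stable additivity marks the boundary of what smoothness and decomposability can do for nested aggregation. The criterion is checked one reduced mapping at a time, so a compositional analysis loses nothing in this setting.

The result has limits. The algorithm is randomized, and its exponent depends on $k$ and $|\Lambda|$. Arbitrary rational circuit parameters are allowed (Appendix A.2), but we do not handle arbitrary labels on the outer blocks. We also do not classify queries on structured circuits, where more becomes tractable, or queries that aggregate blocks in conflicting orders, such as the most frugal explanation query of [19].

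## A Algorithms and Proofs

### A.1 Stable Additivity

Write $u\preceq c$ if $u+z=Nc$ for some element $z$ and some $N\in\mathbb N$. The following facts are immediate.

- The relation $\equiv_c$ is a congruence, and $\{u:u\preceq c\}$ is closed under sums, summands and $\equiv_c$.
- If $d\preceq c$, then each of $u\equiv_d v$ and $u+d\equiv_c v+d$ implies $u\equiv_c v$.

**Lemma 1 (Two out of Three).** *Let $\sigma$ be stably additive, and put $Z_c=\{a:\sigma(a)\preceq c\}$.*

*(i) $0\in Z_c$, and if two of $a,b,a+b$ lie in $Z_c$, then so does the third.*

*(ii) $\sigma(\sum_i a_i)\equiv_c\sum_i\sigma(a_i)$ whenever all $a_i\in Z_c$.*

*Proof.* Suppose two of the three elements lie in $Z_c$. Then (Sum) or (Difference), possibly with $a$ and $b$ exchanged, gives $\sigma(a+b)\equiv_c\sigma(a)+\sigma(b)$. One side is $\preceq c$, hence so are the other side and its summands. This proves (i), and (ii) follows by induction. ∎

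*Proof of Proposition 1.* The first claim is trivial. Fix $a,b$, and let $(d,e)$ be either $(a,b)$ or $(a+b,b)$.

For a sum $\sigma+\sigma'$, the relations for $\sigma$ and $\sigma'$ both hold with $c=\sigma(d)+\sigma(e)+\sigma'(d)+\sigma'(e)$, and we add them.

For a composition $\rho\circ\sigma$, put $g=\sigma(d)+\sigma(e)$ and $c=\rho\sigma(d)+\rho\sigma(e)$. For some $N$,
$$\sigma(a+b)+Ng=\sigma(a)+\sigma(b)+Ng .$$
The set $Z_c$ of $\rho$ contains $\sigma(d)$, $\sigma(e)$ and $Ng$. These are all but one of the terms in the equation, so by Lemma 1(i) it contains the remaining term too. Apply $\rho$ and Lemma 1(ii) to both sides, and cancel $\rho(Ng)\preceq c$. This gives $\rho\sigma(a+b)\equiv_c\rho\sigma(a)+\rho\sigma(b)$. ∎

**Lemma 2 (Index).** *A separative monoid has index at most $1$. A finite monoid $B$ has index at most $|B|^2$.*

*Proof.* If $u\equiv_c v$, then $u+c$ and $v+c$ are related by both $\equiv_{u+c}$ and $\equiv_{v+c}$. Separativity makes them equal.

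Among $|B|^2$ elements $c_t$ of $B$, some $c$ occurs at least $|B|$ times. The sequence $0,c,\dots,|B|c$ has a repetition, so $|B|c=Nc$ for arbitrarily large $N$. Thus $u\equiv_c v$ gives $u+|B|c=v+|B|c$, and we add the remaining $c_t$. ∎

For a context $\Phi$, let $\Phi^{(M)}$ be the context obtained by replacing each constant $c_i$ with $Mc_i$.

**Lemma 3 (Uniform Separation).** *Suppose $S_0$ is separative and $\bar\tau_1,\dots,\bar\tau_j$ are stably additive. Let $u\not\sim v$ in $A_j$. After possibly exchanging $u$ and $v$, some context $\Phi$ satisfies*
$$\Phi^{(N+1)}(v+Nu)\ne\Phi^{(N+1)}(u+Nu)\quad\text{for all }N\in\mathbb N.$$
*In particular, $B_j$ is separative.*

*Proof.* Take $\Phi$ with $\Phi(u)\ne\Phi(v)$. Fix its multipliers $\lambda_i$, and regard $\Phi(a)$ as a function $\sigma$ of the tuple $(a,c_j,\dots,c_1)$. By Proposition 1, $\sigma$ is stably additive on the product monoid. Let $w$ and $w'$ be the tuples for $u$ and $v$, and put $c=\sigma(w)$.

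Suppose the inequality fails for some $N$, so that $\sigma(w'+Nw)=\sigma((N+1)w)$. Then $w'+Nw\in Z_c$, and hence $w'\in Z_c$ by Lemma 1(i). Lemma 1(ii) now gives $\sigma(w')\equiv_{\sigma(w)}\sigma(w)$. If the inequality also failed after the exchange, we would have $\sigma(w')\equiv_{\sigma(w')}\sigma(w)$ as well. Separativity would then give $\sigma(w)=\sigma(w')$, a contradiction.

The inequality shows that $u\not\equiv_u v$ in $B_j$, which proves the last claim. ∎

### A.2 Compression

**Lifting to integers.** Let $n$ be the number of variables, and treat the input values of $C$ as indeterminates. Then $\sum_{\mathbf y}C(\mathbf x,\mathbf y)$ is a polynomial, with coefficient vector $P(\mathbf x)\in\mathbb N^m$. Substituting the actual values is an additive map $h:\mathbb N^m\to S_k$.

By decomposability, each term in the expansion of $C$ uses each edge at most once. So there are at most $2^{|C|}$ terms, each of degree at most $|C|+1$. Hence $m$ is polynomial, and the entries of all the $P(\mathbf x)$ sum to at most $2^{|C|+n}$.

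The *type* of an assignment $\mathbf x_i$ records how many of its literals carry each label. It determines $\omega(\mathbf x_i)$ and ranges over a set $\Theta_i$ of polynomial size. We access the circuit only through the following operation.

> **(Sums)** Given a partial assignment, a type for each block $\mathbf X_i$, variable weights in $\{0,\dots,2n\}$ and a target total weight, compute $\sum P(\mathbf x)$ over all matching $\mathbf x$.

This takes polynomial time. Introduce one marker indeterminate for each pair of a block and a label, and one for weight. Multiply each literal by its markers, or by $0$ if the partial assignment excludes it. Aggregate the circuit over the resulting polynomial ring and read off coefficients. There are constantly many indeterminates, and all degrees and bit lengths are polynomial.

For $S_k=\mathbb Q_{\ge0}^d$, the circuit may instead have arbitrary rational parameters with common denominator $D$. Take $P(\mathbf x)=D^{|C|+1}\sum_{\mathbf y}C(\mathbf x,\mathbf y)$ and let $h$ divide by $D^{|C|+1}$. The leaves of the table then carry rational vectors, and nothing below changes.

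**Lemma 4 (Lattice Generators).** *Let $g:\{0,1\}^n\to\mathbb Z^m$ have values of norm at most $2^b$. Suppose we can sum $g$ over the points of a given weight in a given subcube, for any variable weights in $\{1,\dots,2n\}$. Then in time $\mathrm{poly}(n,m,b,\log(1/\varepsilon))$ we can find points with nonzero values that, with probability at least $1-\varepsilon$, generate the same lattice as all values of $g$.*

*Proof.* Maintain the lattice $L$ generated so far. Membership in $L$ can be tested in polynomial time [10]. Call a point *bad* if its value is outside $L$.

The isolation lemma [14] states that, under independent uniform weights from $\{1,\dots,2n\}$, a nonempty subset of $\{0,1\}^n$ has a unique point of minimum weight with probability at least $1/2$. If this happens for the set of bad points, then some weight level contains exactly one bad point, so its sum is outside $L$. Given any level with sum outside $L$, fix the variables one at a time, always keeping a half whose sum is outside $L$. This ends at a bad point, which we add.

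Each addition raises the rank of $L$ or at least halves its determinant. At each rank the determinant lies between $1$ and $2^{mb}$, so there are at most $m+m^2b$ additions. Stop after $T$ consecutive draws that find nothing. The error probability is at most $(m+m^2b+1)2^{-T}$. ∎

**Tensors.** Let $D_j=\Theta_j\times\mathbb N$, and identify an assignment to $\mathbf X_j$ with the pair of its type and its binary value. A *tensor of level $i$* is a finitely supported map $u:D_{i+1}\times\dots\times D_k\to\mathbb Z^m$. Thus $P$ is a tensor of level $0$.

A *path* is a tuple $y\in D_{i+1}\times\dots\times D_j$, possibly empty, and $u_y$ denotes the subtensor below $y$. Nonnegative tensors have values in $A_i$, given by
$$\mathrm{val}_k=h,\qquad \mathrm{val}_{i-1}(u)=\sum_{d\in D_i}\omega(d)\,\tau_i(\mathrm{val}_i(u_d)).$$
These values are invariant under the group $\Gamma$ of type-preserving automorphisms of the tree of paths.

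The *collapse* $\pi(u)$ moves every entry of $u$ to the position with the same types and all indices $0$, adding entries that collide. It has only polynomially many coordinates. A set $U$ of level-$i$ tensors *covers* a tensor $v$ if, for every path $y$, the collapse $\pi(v_y)$ is an integer combination of collapses $\pi(u_z)$, where $u\in U$ and $z$ has the same sequence of types as $y$.

**Lemma 5 (Covering).** *If $U$ covers $v$, then $v$ lies in the integer span $H$ of $\Gamma U$.*

*Proof.* Let $y*w$ be the tensor that equals $w$ below $y$ and is zero elsewhere. For nonempty $y$, let $y^\circ$ be $y$ with its last index set to $0$, and put $\delta_y(w)=y*w-y^\circ*w$. Every tensor $v$ satisfies
$$v-\pi(v)=\sum_{y\ne\emptyset}\delta_y(\pi(v_y)).\tag{2}$$
Indeed, put $v^{j}=\sum_{|y|=j}y*\pi(v_y)$. The paths of length $j$ contribute $v^j-v^{j-1}$, and the sum telescopes.

We claim that $\delta_y(\pi(u_z))\in H$ for all $u\in U$ and all nonempty paths $y,z$ of the same types.

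First we show that $\delta_y(u_z)\in H$. This is trivial if $y=y^\circ$. Otherwise, use finite support to choose a sibling $z'\ne z$ of the same type with $u_{z'}=0$. Subtracting from $u$ its image under the swap of $z$ and $z'$ gives $z*u_z-z'*u_z\in H$. Some element of $\Gamma$ sends $z,z'$ to $y,y^\circ$ and leaves deeper coordinates unchanged. It sends this difference to $\delta_y(u_z)$.

Next, apply $\delta_y$ to identity (2) for $u_z$:
$$\delta_y(u_z)-\delta_y(\pi(u_z))=\sum_{s\ne\emptyset}\big(\delta_{ys}(\pi(u_{zs}))-\delta_{y^\circ s}(\pi(u_{zs}))\big).$$
The right side involves only longer paths, and is empty when $y$ has full length. The claim follows by downward induction on $|y|$.

By the claim and (2), $\pi(u)\in H$ for all $u\in U$. Since $U$ covers $v$ and $\delta_y$ is linear, $\pi(v)$ and every $\delta_y(\pi(v_y))$ lie in $H$. By (2), so does $v$. ∎

**Algorithm 1: COMPRESS$(u)$.** The initial call is on $P$.

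1. If $u$ has level $k$, return a leaf carrying $u$.
2. Otherwise let $u$ have level $i-1$, and create a root. For each type $\theta\in\Theta_i$:
   - Let $R$ be the set of assignments to $\mathbf X_i$ of type $\theta$.
   - For $t=1,\dots,r$, find $K_t\subseteq R$ such that $\{u_x:x\in K_t\}$ covers $u_x$ for every $x\in R$, and then remove $K_t$ from $R$.
   - Attach COMPRESS$(u_x)$ for each $x\in K_1\cup\dots\cup K_r$, and attach COMPRESS$(\sum_{x\in R}u_x)$. Label all these edges $\omega(\theta)$.
3. Return the tree.

*Proof of Theorem 2.* **Running time.** Every argument of COMPRESS is a sum of subtensors of $P$ over a product $E_1\times\dots\times E_{i-1}$. Each $E_j$ is a single assignment, or a type class with an explicit list removed. We store this description.

To find $K_t$, consider each $j\in\{i,\dots,k\}$ and each sequence of types for $\mathbf X_{i+1},\dots,\mathbf X_j$. On assignments $(x,z)$ to $\mathbf X_i,\dots,\mathbf X_j$, put $g(x,z)=\pi(u_{xz})$ if $x\in R$ and $z$ has these types, and $g(x,z)=0$ otherwise. Write the indicators of $R,E_1,\dots,E_{i-1}$ as signed sums of indicators of type classes and single assignments. Since $k$ is fixed, each sum required by Lemma 4 reduces to polynomially many calls to (Sums).

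Let $K_t$ consist of the first components of all points that Lemma 4 returns, over all these choices of $g$. If no call errs, $K_t$ has the covering property. The recursion has constant depth and polynomial branching. So it takes polynomial time, and $\varepsilon$ can be chosen to make the total error probability at most $1/3$.

**Correctness.** Assume no call errs, and fix mappings as in the theorem. By Proposition 1 and induction, $\mathrm{val}_i$ is stably additive as a map into $B_i$. Here we use that, for any two tensors, only finitely many terms of its defining sum are involved.

Consider one type $\theta$ in step 2. The map $\sigma(w)=\omega(\theta)\bar\tau_i(\mathrm{val}_i(w))$, from nonnegative level-$i$ tensors to $B_{i-1}$, is stably additive and $\Gamma$-invariant. Put $c_t=\sum_{x\in K_t}\sigma(u_x)$. Then $Z_{c_t}$ contains all $\Gamma$-images of the tensors $u_x$ with $x\in K_t$.

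Let $x$ belong to the final set $R$. By Lemma 5, $u_x+w=w'$, where $w$ and $w'$ are sums of such images. Lemma 1(i) gives $u_x\in Z_{c_t}$. By Lemma 1(ii),
$$\sum_{x\in R}\sigma(u_x)\equiv_{c_t}\sigma\Big(\sum_{x\in R}u_x\Big)\qquad\text{for }t=1,\dots,r.$$
Since $B_{i-1}$ has index at most $r$, the two sides become equal after adding $c_1+\dots+c_r$. The left side is then the contribution of type $\theta$ to $\mathrm{val}_{i-1}(u)$, and the right side is that of the tensors on which we recurse.

By induction from the leaves, COMPRESS$(u)$ has a value that is $\sim$-equivalent to the value of $u$. At level $0$, the relation $\sim$ is equality. ∎

### A.3 Hardness

For Boolean functions $f,g$ on the same variables, let $\#(f,g)\in\mathbb N^3$ list the numbers of models of $f\wedge\neg g$, $\neg f\wedge g$ and $f\wedge g$.

Any $e\in\mathbb N^3$, given in binary, equals $\#(f,g)$ for two polynomial-size OBDDs. Take the indicators of the integer intervals $[0,e_1+e_3)$ and $[e_1,e_1+e_2+e_3)$. We call this the *interval pair* for $e$.

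**Lemma 6 (Two Orders).** *Fix $\mu,\nu\in\mathbb N^3$ with $\nu-\mu=\pm(1,1,-1)$ and $\mu_2\ge1$. Let $\psi$ be a CNF with $\kappa$ models and at most $s$ literal occurrences. In time polynomial in $s$ we can construct OBDDs $f,g$, each in its own order, with*
$$\#(f,g)=2^s\mu+\kappa(\nu-\mu).$$

*Proof.* Give each of the $n\le s$ occurrences its own variable. An OBDD $F$ reads them clause by clause and checks the clauses. An OBDD $G$ reads them grouped by original variable and checks that all copies agree. Then $F\wedge G$ has $\kappa$ models. The model counts $\alpha$ of $F$ and $\beta$ of $G$ are easy to compute, and
$$\#(F,G)=(\alpha,\beta,0)-\kappa(1,1,-1),$$
$$\#(F,\neg G)=(0,\,2^n-\alpha-\beta,\,\alpha)+\kappa(1,1,-1).$$
Choose the pair whose sign matches $\nu-\mu$, and let $e_0$ be its constant term. Since $\nu\ge0$, we have $\mu_1,\mu_2\ge1$ in the first case and $\mu_2,\mu_3\ge1$ in the second. Hence $2^s\mu-e_0\ge0$.

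Combine the chosen pair with the interval pair for $2^s\mu-e_0$ by means of a fresh selector variable. In each branch, both functions also require the variables of the other branch to be $0$. The count vectors then add. ∎

**Building instances.** An *instance of level $j$* has blocks $\mathbf X_{j+1},\dots,\mathbf X_k$, no $\mathbf Y$, and label $1$ on all negative literals. Its value lies in $A_j$. At level $k$ it is a constant. The following operations on values can be carried out on instances, with $j<k$ in the last three.

- *Applying $\tau_j$.* Add a block $\mathbf X_j$ with one variable, forced to be $0$.
- *Multiplying by $\lambda\in W_j$.* Add to $\mathbf X_{j+1}$ a variable with positive label $\lambda$, forced to be $1$.
- *Doubling.* Add to $\mathbf X_{j+1}$ an unconstrained variable with labels $1$.
- *Adding.* Given circuits $C,C'$ on disjoint variables $\mathbf V,\mathbf V'$, add a selector $E$ with labels $1$ to $\mathbf X_{j+1}$, and take
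$$[E=0]\,C\,[\mathbf V'=0]+[E=1]\,C'\,[\mathbf V=0].\tag{3}$$

These constructions are correct because all mappings send $0$ to $0$. They preserve smoothness and decomposability. In particular, every element of $A_j$ is the value of some instance.

*Proof of hardness in Theorem 1.* Let $i$ be least such that $\bar\tau_i$ is not stably additive. Let $a,b\in A_i$ witness this, and put $j=i-1$. For $e\in\mathbb N^3$ write
$$\langle e\rangle=e_1\tau_i(a)+e_2\tau_i(b)+e_3\tau_i(a+b)\in A_j .$$

If (Sum) fails, take $\mu=(2,2,0)$ and $\nu=(1,1,1)$. If (Difference) fails, take $\mu=(0,1,2)$ and $\nu=(1,2,1)$. With $c$ as in the failing condition, in both cases
$$\{\langle\mu\rangle,\langle\nu\rangle\}=\{\tau_i(a+b)+c,\ \ \tau_i(a)+\tau_i(b)+c\}\quad\text{and}\quad\langle\mu\rangle\preceq c.$$
The failure therefore gives
$$\langle\nu\rangle+N\langle\mu\rangle\not\sim(N+1)\langle\mu\rangle\qquad\text{for all }N.\tag{4}$$

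We need a short list of contexts, one of which separates the two sides of (4) when $N+1=2^s$.

- In case (b), there are finitely many contexts of level $j$, and we list them all.
- In case (a), apply Lemma 3 to $\langle\mu\rangle\not\sim\langle\nu\rangle$, using the minimality of $i$. After possibly exchanging $\mu$ and $\nu$, the single context $\Phi^{(2^s)}$ works for a fixed $\Phi$. All four vectors above have positive second coordinate, so Lemma 6 still applies.

Fix instances for $a$ and $b$, and let $C_a,C_b$ be the two summands of (3). If $i=k$, let them be the constants $a,b$. The circuits $C_a$, $C_b$ and $C_a+C_b$ have values $a$, $b$ and $a+b$.

An OBDD that reads every variable on every path is a smooth and decomposable circuit with values $0,1$ over any semiring. Given OBDDs $f,g$, take their variables as the block $\mathbf X_i$, with labels $1$. Then
$$f\,C_a+g\,C_b$$
is an instance of level $j$ with value $\langle\#(f,g)\rangle$. The operations above place it in each listed context, using $s$ doublings per constant in case (a). The results have polynomial size and use a fixed finite set $\Lambda$.

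Given a CNF $\psi$, do this both for the pair from Lemma 6 and for the interval pair for $2^s\mu$, and compare the answers. If $\kappa=0$, they agree in every context. If $\kappa=1$, the two level-$j$ values are the two sides of (4), so the answers differ in some listed context.

Valiant and Vazirani [17] give a randomized polynomial-time map on CNFs that preserves unsatisfiability and, with inverse-polynomial probability, turns a satisfiable formula into one with exactly one model. Composing with this map completes the reduction. ∎

*Proof of Theorem 3.* Here $j=0$, so the only context is the identity and the argument needs no assumption on $S_0$. Use the Boolean circuit $(f\wedge Y)\vee(g\wedge\neg Y)$, with inner labels $a$ on $Y$ and $b$ on $\neg Y$. It is smooth, decomposable, deterministic and $\mathbf X$-first, and its 2AMC value is $\langle\#(f,g)\rangle$. ∎

### A.4 Tractability in Theorem 1

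Suppose all reduced mappings are stably additive. In case (a), every $B_j$ is separative by Lemma 3. In case (b), $B_0$ is a submonoid of $S_0$, and $B_1,\dots,B_{k-1}$ are finite. By Lemma 2, in both cases some constant $r$ bounds the indices of $B_0,\dots,B_{k-1}$. Apply Theorem 2 and evaluate the resulting table. ∎

## B Case Studies

### B.1 The Entries of Table 1

**Sums and maxima.** An additive map $\mathbb Q_{\ge0}^d\to\mathbb Q$ is linear, which gives the first row. For MMAP, (Sum) fails at $a=b=1$.

**Valuations and gcd.** The $q$-adic absolute value is ultrametric, and $\gcd(a+b,b)=\gcd(a,b)$. Both therefore satisfy the idempotent criterion of Section 3.1.

**Disagreements.** Combine $p,p'$ into the circuit $(1,0)p+(0,1)p'$ over $\mathbb Q_{\ge0}^2$. Let $\tau$ send pairs with equal coordinates to the target's $0$, and all other pairs to its $1$.

If $\tau(b)=0$, then $\tau(a+b)=\tau(a)$, and additivity holds exactly. Otherwise $1\preceq c$ in both (Sum) and (Difference). In an idempotent or truncated counting semiring, all multiples of $1$ are then related by $\equiv_c$. So $\tau$ is stably additive. The same argument applies to the support mapping from the Boolean to the truncated semiring.

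These facts give the fifth row, where positive literals have cost one, and the sixth, which falls under case (b).

**Independence.** Consider the vectors $(p(\mathbf x,H=0),\,p(\mathbf x,H=1))$. The variable $H$ is independent of $\mathbf X$ exactly when their span has dimension at most one. The subspaces of $\mathbb Q^2$ form an idempotent semiring under sum and span of coordinatewise products. The mapping $a\mapsto\mathbb Qa$ is stably additive because $\mathbb Q(a+b)+\mathbb Qb=\mathbb Qa+\mathbb Qb$.

Conditional dependence adds an outer mapping $V\mapsto[\dim V=2]$ into the Boolean semiring. This mapping violates (Sum) on the two coordinate axes, both of which are reachable.

### B.2 Proof of Proposition 2

The listed mappings are ultrametric, hence stably additive. The converse is the argument of Ostrowski's theorem. By (Sum), $\tau(n)\le1$ for all $n\in\mathbb N$. The set $\{n\in\mathbb N:\tau(n)<1\}$ is closed under sums and nonnegative differences, so it equals $q\mathbb N$ for some $q\ne1$. Multiplicativity forces $q$ to be $0$ or a prime. In the first case $\tau$ is the support mapping. In the second, $\tau(a)=\tau(q)^{v_q(a)}$, and $\tau(q)>0$ because $q$ is invertible. ∎

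### B.3 Proof of Proposition 3

Merge the inputs into one circuit $p$ over the product $S_k$ of their semirings, and take $W_i=\{1\}$ for $i<k$. For $i=k,\dots,2$, let $S_{i-1}$ be the polynomial semiring $\mathbb N[\xi_a:a\in S_i\setminus\{0\}]$, and put $\tau_i(a)=\xi_a$ for $a\ne0$. The value passed to $\tau_1$ at $\mathbf x_1$ then records the nonzero part of $p(\mathbf x_1,\cdot)$ as an unordered tree.

By induction, every proper subexpression has a scope of the form $\mathbf X_1,\dots,\mathbf X_j$ with $j\ge1$. At $\mathbf x_1$ it depends only on $p(\mathbf x_1,\cdot)$, it commutes with reordering children, and it vanishes on prefixes below which $p$ is zero. So the summand of the final aggregation is a function of the recorded tree, and it vanishes on the empty tree. Take this function as $\tau_1$, extended by $0$ to unreachable values. ∎

### B.4 Theorem 1 Needs a Hypothesis

Let $S_0$ be $\mathbb N$ truncated at $2$, let $S_1=S_2=\mathbb Q_{\ge0}$, and let $W_0=W_1=\{1\}$. Put $\tau_2(a)=a^2$. Let $\tau_1(a)$ be $1$ for $0<a<1$ and $2$ for $a\ge1$.

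In $B_0$ and $B_1$, every nonzero element has an absorbing multiple. Both mappings send nonzero elements to nonzero elements, so both reduced mappings are stably additive.

Nevertheless, the query decides whether $\sum_{\mathbf x}p(\mathbf x)^2\ge1$. Apply Lemma 6 with $\mu=(1,3,3)$, $\nu=(2,4,2)$ and even $s$, and take $p=2^{-s/2-2}(f+g)$. This uses only the values $0$, $\tfrac12$ and $1$, and the sum equals $1-\kappa2^{-s-3}$. The query is therefore NP-hard.
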